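# On the cost of singular state arcs of high order in nonsmooth optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the state equation $y^{(p)}=u\pm\operatorname{sg}y$, whose switching function $y$ has order $p$, with an unconstrained control and the cost $\frac12\int u^2$. We ask which fraction of the cost of the singular state subarc $y\equiv0$ remains if the trajectory may oscillate about this arc with arbitrarily small amplitude. We determine all cases in which the fraction is zero or one. In the remaining cases we prove that, as $p\to\infty$, it is asymptotic to $\pi\Lambda/p^2$ for even $p$ and to $3\pi\Lambda/(4p^2)$ for odd $p$. Here $\Lambda$ is the best constant in Nikolskii's inequality $\Lambda\|f\|_2^2\le\|f\|_1^2$ for real functions with spectrum in $[-1,1]$. The same fraction applies to a class of nonlinear state equations with a symmetric jump.

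**Keywords:** nonsmooth optimal control, singular state subarcs, order of the switching function, Filippov solutions, Nikolskii's inequality.

## 1. Introduction

This paper deals with optimal control problems (OCP) in which the sign of a switching function selects the state equation. Oberle and Rosendahl (2008) classify such problems by the order $p$ of the switching function, that is, the number of differentiations after which the control appears. A subarc on which the switching function vanishes is called a singular state subarc. For $p=0$ and $p=1$ they obtain necessary conditions on such subarcs by comparing trajectories with the same switching structure.

A singular state subarc has other competitors, however. A trajectory can stay arbitrarily close to it, cross the switching surface very often, and let the discontinuity do part of the work of the control. We ask how much of the cost can be saved in this way, and how the saving depends on the order.

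We study the question for the equation $y^{(p)}=u+\sigma\operatorname{sg}y$, $\sigma=\pm1$, with the quadratic cost used in the circuit examples of Oberle and Rosendahl. Let $c(p,\sigma)$ be the fraction of the cost that cannot be saved. Thus $c=1$ means that the singular arc is optimal. The value $c=0$ means that the convexification of Filippov (1988), which allows $y\equiv0$ with $u\equiv0$, gives the correct infimum.

We show that $c=1$ exactly for $p=1$ and for $(p,\sigma)=(2,1)$, and that $c=0$ exactly for even $p$ with $\sigma=(-1)^{p/2}$. Our main result concerns the other cases. As $p\to\infty$,

$$
p^2c(p,\sigma)\longrightarrow
\begin{cases}
\pi\Lambda, & p\text{ even},\ \sigma=-(-1)^{p/2},\\[1mm]
\frac34\pi\Lambda, & p\text{ odd},\ \sigma=\pm1,
\end{cases}\tag{1}
$$

where

$$
\Lambda:=\inf\left\{\|f\|_1^2/\|f\|_2^2:\ 0\ne f\in L^1(\mathbb R)\text{ real},\ \operatorname{supp}\hat f\subset[-1,1]\right\}.\tag{2}
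$$

So in these cases Filippov's convexification leaves a gap at every order, and the gap closes at the precise rate (1).

The number $\Lambda$ is the best constant in an inequality of Nikolskii (1951). It satisfies $5.8<\Lambda<8.74$. The lower bound follows from the estimate $\pi\|f\|_\infty\le0.541\|f\|_1$ of Hörmander and Bernhardsson (1993). The upper bound comes from $f(t)=\cos t/(\pi^2/4-t^2)$.

The closest earlier work concerns low orders or uncontrolled systems. Barles, Briani and Chasseigne (2013) compare values obtained with different classes of Filippov arcs, under a controllability assumption that corresponds to order one. Simpson (2026) treats the approximation of sliding motions of order two by spirals. Relay systems of order at least three are unstable by Anosov (1959); see also Johansson, Rantzer and Åström (1999). Formula (1) gives the cost of overcoming this instability, for which we know of no earlier estimate. The self-similar arcs in our construction are of a kind familiar from Zelikin and Borisov (1994) and Galaktionov, Mitidieri and Pohozaev (2009).

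Section 2 states the problem and treats fixed orders. Sections 3 and 4 prove the lower and the upper bound in (1). Section 5 extends the results to nonlinear state equations.

## 2. A nonsmooth OCP of order $p$

Let $\operatorname{sg}y=1$ for $y\ge0$ and $\operatorname{sg}y=-1$ for $y<0$. We write $\operatorname{sgn}$ for the usual sign, with $\operatorname{sgn}0=0$.

**Problem (P)** Minimize $I=\frac12\int_0^Tu^2\,dt$ over $u\in L^2(0,T)$ and $y\in W^{p,2}(0,T)$, subject to

$$
y^{(p)}=u+\sigma\operatorname{sg}y\quad\text{a.e.},\qquad y^{(j)}(0)=y^{(j)}(T)=0,\quad 0\le j<p.
$$

No switching structure is prescribed. The scaling $y\mapsto\tau^py(\cdot/\tau)$ shows that

$$
\inf I=c(p,\sigma)\,T/2
$$

with $c(p,\sigma)$ independent of $T$. The singular arc $y\equiv0$ costs $T/2$. Joining many scaled copies of a trajectory preserves its cost and makes $y,\dots,y^{(p-1)}$ uniformly small. Hence the infimum is the same in every uniform neighbourhood of the singular arc.

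We define $\beta\in\{0,\pi/2,\pi,3\pi/2\}$ by

$$
e^{i\beta}=\sigma\, i^p.\tag{3}
$$

Both limits in (1) then equal $\beta(2\pi-\beta)\Lambda/\pi$.

Our lower bounds rest on a covering argument. A *loop* is a real function $y\in W^{p,2}(\mathbb R)$ with compact support, and its control is $u:=y^{(p)}-\sigma\operatorname{sgn}y$. For $a,b>0$ let $w(x):=\max\{e^{ax},e^{-bx}\}$.

**LEMMA 1** *Let $a,b,K,R>0$. Suppose that every loop with*

$$
|y(0)|=1,\qquad |y(t)|\le w(t/p)\quad(t\in\mathbb R)\tag{4}
$$

*satisfies $\int_{|t|\le Rr}u^2\,dt\ge Kr$ for some $r\ge1$. Then*

$$
c(p,\sigma)\ge\min\{1,c_0\},\qquad c_0:=\frac{K}{p^2/a+p^2/b+4R}.
$$

*Proof.* Extend an admissible $y$ by zero to a loop. Put $\tau=|y|^{1/p}$ and $q(t)=p^{-2}\max\{at,-bt\}$. Given $t$ with $y(t)\ne0$, let $t_0$ maximize $\tau(\cdot)-q(\cdot-t)$, and put $\tau_0=\tau(t_0)$. Since $q$ is subadditive,

$$
\tau_0>q(t_0-t),\qquad \tau\le\tau_0+q(\cdot-t_0).
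$$

Thus $\tau_0^{-p}y(t_0+\tau_0\,\cdot)$ satisfies (4). Consequently, for some $r_0\ge\tau_0$, the integral of $u^2$ over the window $[t_0-Rr_0,t_0+Rr_0]$ is at least $Kr_0$, and

$$
t\in\ ]t_0-p^2r_0/a,\ t_0+p^2r_0/b[.
$$

Cover a compact subset of $\{y\ne0\}$ by finitely many of these open intervals. Going through them in order of decreasing $r_0$, retain an interval if its window misses the windows already retained. The retained intervals, enlarged by $2Rr_0$ on each side, still cover the set. Hence the control of the loop satisfies $\int u^2\ge c_0|\{y\ne0\}|$.

Almost everywhere on $\{y=0\}$ we have $y^{(p)}=0$. There the control of the loop vanishes, while the control in (P) has modulus one. ∎

**THEOREM 1** *We have $c(p,\sigma)=1$ if and only if $p=1$ or $(p,\sigma)=(2,1)$. We have $c(p,\sigma)=0$ if and only if $\beta=0$.*

*Proof.* Since $\int_0^Ty^{(p)}dt=0$, every admissible pair satisfies

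$$
2I=T+\int_0^T(y^{(p)})^2dt+4\sigma\int_{\{y<0\}}y^{(p)}dt.
$$

On each component of $\{y<0\}$ the last integral is zero for $p=1$ and nonnegative for $p=2$. This gives $c=1$ in the stated cases. In the other cases choose an admissible $y$ which is negative exactly on $]0,T/2[$ and equals $r-\sigma r^{p-1}$ for small $r=t-T/2$. The last term is then negative, so a small positive multiple of $y$ has $2I<T$.

Let $\beta=0$. The Euler spline $\frac4\pi\sum_{n\text{ odd}}n^{-p-1}\sin nt$ has the sign of $\sin t$, because $|\sin nt|\le n|\sin t|$. It therefore solves the state equation with $u=0$. Multiply it by a smooth cutoff which is positive on $]0,T[$ and equals one on $[1,T-1]$. The cost stays bounded as $T\to\infty$, so $c=0$.

Let $\beta\ne0$ and suppose that $c=0$. Then the hypothesis of Lemma 1 fails for $a=b=K=1/n$, $R=n$, for every $n$. A subsequence of the resulting loops converges weakly in $W^{p,2}_{\rm loc}$ to a function with

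$$
|y|\le|y(0)|=1,\qquad |y^{(p)}|\le1,\qquad \sigma yy^{(p)}=|y|.
$$

Its intermediate derivatives are bounded. For a suitable quadratic form $V$ in $y,\dots,y^{(p-1)}$, the product $\sigma yy^{(p)}$ equals $V'$ for odd $p$ and $V'-(y^{(p/2)})^2$ for even $p$. Thus $V'\ge|y|$, and $y\in L^1$ because $V$ is bounded. By interpolation, $y,\dots,y^{(p-1)}$ tend to zero at $\pm\infty$. So does $V$, which forces $y=0$, a contradiction. ∎

In particular, the singular arc is not a strong local minimizer of (P) for any $p\ge3$. A comparison within its own switching structure cannot detect this.

## 3. Large order, lower bound

From now on $\beta\ne0$ is fixed, and $p\to\infty$ subject to (3). The letter $C$ denotes constants independent of $p$. A quantity is *negligible* if it is $O(p^{-n})$ for every $n$. We put $\ell:=p\log p$ and $D:=-i\,d/dt$, so that $n(D)$ is the Fourier multiplier with symbol $n(\xi)$.

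For every compact interval there is a cutoff $\chi$, $0\le\chi\le1$, which equals one on the interval, vanishes at distances exceeding $8\ell$, and satisfies

$$
\binom pj|\chi^{(j)}|\le2^{-j},\qquad 0\le j\le p.\tag{5}
$$

To obtain it, convolve the indicator of a suitably enlarged interval with uniform probability densities of lengths $4p/k$, $k=1,\dots,p$. This gives $|\chi^{(j)}|\le j!/(2p)^j$.

**THEOREM 2** *For $\beta\ne0$ we have $\liminf p^2c(p,\sigma)\ge\beta(2\pi-\beta)\Lambda/\pi$.*

*Proof.* Fix positive numbers

$$
a<2\beta,\qquad b<4\pi-2\beta,\qquad K<\Lambda.\tag{6}
$$

It suffices to verify the hypothesis of Lemma 1 with $R=p^{3/2}$ for large $p$, and then to let $a,b,K$ tend to their bounds. Suppose that it fails along a sequence $p\to\infty$. Then there are loops satisfying (4) and

$$
\int_{|t|\le r}u^2dt\le K\max\{1,rp^{-3/2}\}\qquad(r>0).
$$

*Step 1. Normalization.* Let $\kappa=30/p$ and $I_j^2=\int e^{-\kappa|t|}(y^{(j)})^2dt>0$. Then $I_0,I_p\le C\sqrt p$. Integration by parts gives

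$$
I_j^2\le I_{j-1}I_{j+1}+\tfrac12\kappa^2I_{j-1}^2\qquad(1\le j<p).
$$

Hence the ratios $r_j=I_j/I_{j-1}$ satisfy $r_j^2\le r_{j+1}^2+\kappa^2$. If $r_k^2\le1+p\kappa^2$ for all $k\le j$, then $I_j\le CI_0$. Otherwise $r_k\ge1$ for all $k\ge j$, and $I_j\le I_p$. Thus $I_j\le C\sqrt p$ for all $j\le p$.

Put $N(x)=\int_{|t-px|\le p}|y|\,dt$. Then $N\le Cp\,w$. Also $N(0)\ge p^{-C}$, by $|y(0)|=1$ and the bound on $I_1$. Now increase $a$ and $b$ slightly, keeping (6), and let $w$ denote the new weight. The quotient $N/w$ attains its maximum at some $x_1=O(\log p)$. We move the time origin to $px_1$. Since $w\ge1$ is submultiplicative, in the new coordinates

$$
M:=N(0)\ge p^{-C},\qquad N(x)\le Mw(x).\tag{7}
$$

Let $\chi$ be the cutoff (5) for $J=[-\ell,\ell]$. With $v=\chi y$ and $h=v^{(p)}$ we obtain

$$
\|v\|_2+\|h\|_2\le p^C,\qquad \int_Ju^2dt\le K.\tag{8}
$$

*Step 2. Limit measures.* A *test function* is a smooth $\phi$ all of whose derivatives are $O(e^{-\alpha x^2})$ for some $\alpha>0$. We write $\phi_p(t)=\phi(t/p)$. This function is negligible outside $J$.

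Let $\delta=p^{-7/8}$. By (8) and $\hat h=(i\xi)^p\hat v$,

$$
\|(1+|\xi|)\hat v\|_{L^2(|\xi|\ge1+\delta)}\quad\text{and}\quad\|\hat h\|_{L^2(|\xi|\le1-\delta)}\quad\text{are negligible.}\tag{9}
$$

The part of $\phi_p$ with frequencies $|\xi|\ge\delta$ is negligible in every fixed Sobolev norm $W^{n,2}$. Hence $\phi_pv$ has spectrum in $|\xi|\le1+2\delta$, up to an error which is negligible in $L^1\cap W^{1,2}$. For real $\phi$, definition (2) and Plancherel's theorem give

$$
\|\phi_pv\|_2,\ \|\phi_pv'\|_2\le\Lambda^{-1/2}\|\phi_pv\|_1+o(M).\tag{10}
$$

Here we used $\|\phi_pv\|_1=O(M)$, from (7), and $\|(\phi_p)'v\|_2=O(M/p)$, from the first bound applied to $\phi'$.

Define measures by

$$
m_p(\phi)=\frac1M\int_J\phi_p|y|,\qquad
\nu_p(\phi)=\frac\sigma M\int_J\phi_p\,(y-iy')u,\qquad
E_p(\phi)=\int_J\phi_pu^2.
$$

By (7), (8) and (10), their variations have bounded integrals against each $e^{-\alpha x^2}$. Along a subsequence they therefore converge on all test functions to measures $m,\nu,E$. We have $m\ne0$, $m(]x-1,x+1[)\le w(x)$ and $E(\mathbb R)\le K$. For $0\le\phi\in C_c^\infty$, (10) yields

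$$
|\operatorname{Re}\nu(\phi)|,\ |\operatorname{Im}\nu(\phi)|\le\big(E(\operatorname{supp}\phi)/\Lambda\big)^{1/2}m(\phi).
$$

Thus $\nu=\gamma m$, where the density satisfies

$$
|\operatorname{Re}\gamma(x)|,\ |\operatorname{Im}\gamma(x)|\le\big(E(\{x\})/\Lambda\big)^{1/2}<1\qquad m\text{-a.e.}\tag{11}
$$

The state equation gives $\sigma(y-iy')y^{(p)}=|y|-i|y|'+\sigma(y-iy')u$. The term $|y|'$ contributes $O(M/p)$ when integrated against $\phi_p$ over $J$. Therefore

$$
\frac\sigma M\int\phi_p\,\big((1+D)v\big)\,h\,dt\longrightarrow\mu(\phi),\qquad \mu:=(1+\gamma)m.\tag{12}
$$

*Step 3. A shift into the complex plane.* Put

$$
\psi(\xi)=e^{-p^{3/2}(\xi-1)^2},\qquad \psi_1(\xi)=\xi^pe^{-p(\xi-1)}\psi(\xi),\qquad g=\psi(D)h.
$$

For large $p$ we have $|\psi_1|\le1$, and $\psi_1$ is negligible on $\xi\le0$. The function $g$ is entire, and $g(t+ip)=i^pe^{-p}\psi_1(D)v(t)$.

Let $\phi$ be a *Gaussian*, that is, the exponential of a complex quadratic polynomial with negative leading coefficient. Shifting the path of integration by $-ip/2$ gives

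$$
\int\phi_p\,(\psi_1(D)v)\,\bar g\,dt=i^{-p}e^p\int\phi(t/p-i/2)\,|g(t+ip/2)|^2dt.\tag{13}
$$

We claim that the left side equals $\frac12\int\phi_p((1+D)v)h\,dt+o(M)$. We use two facts.

(a) If $|n(\xi)|\le C(1+|\xi|)$ and $n=0$ for $\big||\xi|-1\big|\le2\delta$, then the inner products of $\phi_p\,n(D)v$ with $h$ and $g$ are negligible. This follows from (9).

(b) Suppose that $|F|\le k*(\Phi_p|v|)$, up to an error negligible in $L^2$, where $\Phi$ is a fixed positive Gaussian, $k\ge0$ is supported in $[-2p,2p]$, and $\|k\|_1+\|k\|_2\to0$. Then $\int Fh=o(M)$. Indeed, the convolution is $o(M)$ in $L^1\cap L^2$ and negligible outside $J$, while $|h|\le1+|u|$ on $J$.

Choose $\zeta\in C_c^\infty$ equal to one on $[-2,2]$, and put $\zeta_\pm(\xi)=\zeta((\xi\mp1)/\delta)$. By (a), we may replace $\psi_1$ by $\zeta_+\psi_1$, and $1+\xi$ by $(\zeta_++\zeta_-)(1+\xi)$. The left side of (13) becomes

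$$
\int\psi(D)\big[\phi_p\,(\zeta_+\psi_1)(D)v\big]\,h\,dt.
$$

In the variable $(\xi-1)/\delta$, both $\psi$ and $\psi_1$ tend to one locally with all derivatives, since $p^{3/2}\delta^2\to0$. All convolution kernels now involved are therefore bounded in $L^1\cap L^2$ and negligible in $L^1$ outside $[-p,p]$.

The kernel $k_\psi$ of $\psi(D)$ satisfies $\int|t\,k_\psi(t)|\,dt=O(p^{3/4})$. So the commutator of $\psi(D)$ with $\phi_p$ gives a term of type (b), with $\|k\|_1+\|k\|_2=O(p^{-1/4})$. After commuting, the remaining difference of symbols is

$$
\zeta_+\Big(\psi\psi_1-\frac{1+\xi}2\Big)-\zeta_-\frac{1+\xi}2.
$$

Its two terms tend to zero in $C_c^\infty$ in the variables $(\xi\mp1)/\delta$. Fact (b) applies again, and the claim follows.

Let $\rho_p$ be the nonnegative measure $\rho_p(\phi)=2M^{-1}e^p\int\phi_p|g(t+ip/2)|^2dt$. By (3), (12) and (13),

$$
\rho_p\big(\phi(\cdot-i/2)\big)\longrightarrow e^{i\beta}\mu(\phi)\qquad\text{for every Gaussian }\phi.\tag{14}
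$$

*Step 4. The contradiction.* Let $G(x)=e^{-x^2}$. By (14), $\rho_p(G)$ is bounded. Applying (14) to $G(x)e^{-i\eta x}$ gives

$$
\Big|\int G(x)e^{-i\eta x}d\mu(x)\Big|\le Ce^{-\eta/2}\qquad(\eta>0).
$$

Multiply this Fourier transform by $e^{i\eta x_0}$ and average over $0<\eta<\eta_0$, with $\eta_0\to\infty$. We find $\mu(\{x_0\})=0$ for every $x_0$. By (11), $m$ has no atoms either. Again by (11), $\gamma=0$ outside a countable set, $m$-a.e. Hence $\mu=m$.

Consider the entire function

$$
F(z)=e^{i\beta}\int G(x+i/2-z)\,dm(x).
$$

It satisfies $|F(z)|\le Cw(\operatorname{Re}z)$ for $|\operatorname{Im}z|\le1$. For real $x$, by (14) and by $m\ne0$ respectively,

$$
F(x)\ge0,\qquad e^{-i\beta}F(x+i/2)>0.\tag{15}
$$

So $e^{-2\beta z}F(z)$ is real on the lines $\operatorname{Im}z=0$ and $\operatorname{Im}z=1/2$. By reflection it has period $i$. Therefore

$$
F(z)=\sum_{n\in\mathbb Z}F_ne^{(2\beta+2\pi n)z},\qquad |F_n|e^{(2\beta+2\pi n)x}\le Cw(x)\quad(x\in\mathbb R).
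$$

By (6), only $F_{-1}$ can be nonzero. But then $e^{-i\beta}F(x+i/2)=-F(x)$, contrary to (15). ∎

## 4. Large order, upper bound

We construct a trajectory which spirals away from the singular arc for a time of about $p^2/(2\beta)$ and returns in a time of about $p^2/(4\pi-2\beta)$. Almost all control effort is spent in a few oscillations at the turning point. The next lemma supplies their shape.

The lemma uses the classical reduction of Markov's moment problem to an interpolation problem, see Akhiezer and Krein (1962). A sign function with an analogous spectral property occurs in the Hörmander–Bernhardsson problem, see Bondarenko, Ortega-Cerdà, Radchenko and Seip (2025).

**LEMMA 2** *For every $K>\Lambda$ there are a real $f\in L^2(\mathbb R)$ with $\|f\|_2^2<K$ and an entire function $\varphi$, real on $\mathbb R$, such that $\operatorname{sgn}\varphi-f$ has no spectrum in $]-1,1[$ and*

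$$
|z^2\varphi(z)-\cos z|\le Ce^{|\operatorname{Im}z|}/|z|.\tag{16}
$$

*Proof.* Dilate a nearly optimal function in (2) and multiply it by a slowly varying band-limited Schwartz function. This gives a real $f_0(t)=\int F(\xi)e^{i\xi t}d\xi$ with $F\in C_c^\infty(]-1,1[)$ and $\|f_0\|_1^2<K\|f_0\|_2^2$.

The map $g\mapsto\check g(z)=\int_0^1g(\xi)e^{i\xi z}d\xi$ identifies $L^2(0,1)$ with the subspace $\mathcal K=H^2\ominus e^{iz}H^2$ of the Hardy space of the upper half-plane. For $\Theta\in H^\infty$, let $[\Theta]$ be multiplication by $\Theta$ followed by projection onto $\mathcal K$. The map $\Theta\mapsto[\Theta]$ is a contractive algebra homomorphism with kernel $e^{iz}H^\infty$. By Sarason (1967, Theorem 1), every bounded operator on $\mathcal K$ that commutes with all these operators equals some $[\Theta]$, with $\|\Theta\|_\infty$ equal to its norm.

We have $f_0=2\operatorname{Re}\check F$, and $V=[\check F]$ is the quasinilpotent operator $Vg(\xi)=\int_0^\xi F(\xi-\eta)g(\eta)d\eta$. For $\lambda\ge0$, the power series

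$$
U_\lambda=\tan(\pi\lambda V/2)
$$

defines a Volterra convolution operator with kernel in $C^\infty[0,1]$.

Suppose that $\|U_\lambda\|\le1$, and write $U_\lambda=[\Theta]$ with $\|\Theta\|_\infty\le1$. For $0<r<1$, let $F_r$ be the kernel of $\arctan(rU_\lambda)$. Then $\arctan(r\Theta)-\check F_r\in e^{iz}H^\infty$, and $F_r\to\pi\lambda F/2$ uniformly on $[0,1]$ as $r\to1$. On the real line put

$$
s:=\lim_{r\to1}\frac4\pi\operatorname{Re}\arctan(r\Theta)
=\lim_{r\to1}\frac2\pi\arctan\frac{2r\operatorname{Re}\Theta}{1-r^2|\Theta|^2}.
$$

It follows that $|s|\le1$ and that $s-\lambda f_0$ has no spectrum in $]-1,1[$. Hence

$$
\lambda\|f_0\|_2^2=\int sf_0\le\|f_0\|_1.
$$

This bound and continuity show that $\|U_\lambda\|=1$ for some $\lambda>0$. Fix this $\lambda$, and put $U=U_\lambda$ and $f=\lambda f_0$. Then $\|f\|_2^2<K$.

Since $U$ is compact, $\mathcal E=\ker(1-U^*U)$ has finite positive dimension. Each $g\in\mathcal E$ is smooth and satisfies $g(1)=0$ and $(Ug)(0)=0$. The equality $\|Ug\|=\|g\|$ forces $\Theta\check g=(Ug)^\vee$ and $|\Theta|=1$ a.e. In particular, $s=\operatorname{sgn}\operatorname{Re}\Theta$.

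If $g\in\mathcal E$ and $g(0)=0$, then $\Theta\,(g')^\vee=-iz(Ug)^\vee$ lies in $L^2$ and has spectrum in $[0,1]$. Hence $g'\in\mathcal E$. If all elements of $\mathcal E$ vanished at $0$, then $\mathcal E$ would contain an eigenfunction of $d/d\xi$ vanishing at $0$, which is impossible.

Choose $g\in\mathcal E$ with $g(0)=1$. For real $t$, integration by parts gives

$$
\check g(t)=i/t+O(t^{-2}),\qquad (Ug)^\vee(t)=-i(Ug)(1)e^{it}/t+O(t^{-2}).
$$

The two functions have equal modulus, so $|(Ug)(1)|=1$. The function

$$
\varphi=\operatorname{Re}\big((Ug)^\vee\,\overline{\check g}\big)=|\check g|^2\operatorname{Re}\Theta
$$

has spectrum in $[-1,1]$ and sign $s$. After a common translation of $\varphi$ and $f$, it equals $t^{-2}\cos t+O(|t|^{-3})$. Thus $z(z^2\varphi(z)-\cos z)$ has exponential type at most one and is bounded on $\mathbb R$. The Phragmén–Lindelöf principle gives (16). ∎

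**THEOREM 3** *For $\beta\ne0$ we have $\limsup p^2c(p,\sigma)\le\beta(2\pi-\beta)\Lambda/\pi$. Consequently, (1) holds.*

*Proof.* Fix $K,f,\varphi$ as in Lemma 2. Put $\beta_-=\beta$, $\beta_+=2\pi-\beta$, $x=t/p$ and $\varepsilon=p^{-1}\log^3p$. Note that $\varepsilon^2\ell\to0$.

*Step 1. The turn.* Define $A$ and $\vartheta$ by

$$
A(x)=\frac{e^{2\beta x}}{(1-e^{2\pi x})^2},\qquad
\vartheta'(x)=\frac{4\pi x}{1-e^{-2\pi x}}-2\beta x,\qquad \vartheta(0)=0.
$$

The functions $x^2A(x)$ and $\vartheta$ are holomorphic for $|\operatorname{Im}x|<1$. As $\operatorname{Re}x\to\pm\infty$ in this strip,

$$
\vartheta(x)=\pm\beta_\pm x^2+c_\pm+O(e^{-6|x|}),\qquad A(x)=e^{\mp2\beta_\pm x}\big(1+O(e^{-6|x|})\big),\tag{17}
$$

with real constants $c_\pm$. The function $B=e^{i\vartheta}$ satisfies

$$
B(x+i)=e^{i\beta}A(x)B(x),\qquad -1<\operatorname{Im}x<0.\tag{18}
$$

Indeed, both sides have the same logarithmic derivative, and their quotient tends to one as $\operatorname{Re}x\to-\infty$. Difference equations of this type are known from the quantum dilogarithm of Faddeev (1995).

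Put

$$
\theta(t)=t+\vartheta(t/p),\qquad Y_0(t)=t^2A(t/p)\,\varphi(\theta(t)).
$$

In the rectangle $\Omega=\{|\operatorname{Re}t|\le30\ell,\ |\operatorname{Im}t|\le p-1\}$ we have $|\vartheta(x)|\le C|x|\log p$ and $|\operatorname{Im}\vartheta(x)|\le C\log p$. Hence $\theta=t(1+O(\varepsilon))$ and $|Y_0|\le p^Ce^{|\operatorname{Im}t|}$ there. By (16),

$$
Y_0=A(x)\Big[\cos\theta+O\big((\varepsilon+|t|^{-1})e^{|\operatorname{Im}\theta|}\big)\Big],\qquad t\in\Omega,\ |t|\ge1.\tag{19}
$$

For $\operatorname{Im}t\le-p/2$, equations (18) and (19) give

$$
Y_0=\tfrac12e^{-i\beta}e^{it}B(x+i)\big(1+O(\varepsilon)\big).
$$

For real $|t|\le20\ell$ we compute $Y_0^{(p)}(t)$ by Cauchy's formula on the circle $t-iRe^{i\alpha}$, where $R=p-1$. The two half circles give conjugate contributions, and the arcs $1\le|\alpha|\le\pi/2$ give exponentially small ones. Since $i^pe^{-i\beta}=\sigma$, we obtain

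$$
Y_0^{(p)}(t)=\sigma\operatorname{Re}\Big[e^{it}\int_{|\alpha|\le1}B(x+\eta)\big(1+O(\varepsilon)\big)\,d\kappa\Big]+O(\varepsilon),
$$

where

$$
\eta=i\Big(1-\frac Rpe^{i\alpha}\Big),\qquad d\kappa=\frac{p!}{2\pi R^p}\exp\big(Re^{i\alpha}-ip\alpha\big)\,d\alpha.
$$

Over the full circle, $\int d\kappa=1$ and $\int\eta\,d\kappa=0$. Stirling's formula gives $|d\kappa|\le C\sqrt p\,e^{-R(1-\cos\alpha)}d\alpha$, so $\int|d\kappa|\le C$ and $\int|\eta|^2|d\kappa|\le C/p$. For $|\alpha|\le1$ we have $0\le\operatorname{Im}\eta\le1/2$. In this range (17) gives $|B|\le C$ and $|B''|\le C\log^2p$. Taylor's formula now yields

$$
Y_0^{(p)}=\sigma\cos\theta+O(\varepsilon),\qquad -20\ell\le t\le20\ell.\tag{20}
$$

*Step 2. The spirals.* Define $\omega_\pm>0$ and $L_\pm>0$ by

$$
\sum_{k=1}^p\arctan\frac k{\omega_\pm}=\beta_\pm,\qquad L_\pm^p=\prod_{k=1}^p|k+i\omega_\pm|.
$$

Then

$$
\omega_\pm=\frac{p^2}{2\beta_\pm}\big(1+O(1/p)\big),\qquad (L_\pm/\omega_\pm)^p=1+O(1/p).\tag{21}
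$$

Put

$$
r_\pm=1\mp t/L_\pm,\qquad \theta_\pm=c_\pm\mp\omega_\pm\log r_\pm,\qquad Y_\pm=r_\pm^p\cos\theta_\pm.
$$

The $p$-th derivative of $r_\pm^{p+i\omega_\pm}$ is $(\mp i)^pe^{-i\beta_\pm}r_\pm^{i\omega_\pm}=\sigma r_\pm^{i\omega_\pm}$. Therefore $Y_\pm^{(p)}=\sigma\cos\theta_\pm$ exactly.

For $t\in\Omega$ with $\pm\operatorname{Re}t\ge\ell-p$, expansion of $\log r_\pm$, together with (17) and (21), gives

$$
\theta_\pm=\theta+O(\varepsilon),\qquad r_\pm^p=A(x)\big(1+O(\varepsilon)\big),\qquad |A(x)|e^{|\operatorname{Im}\vartheta(x)|}\le C.\tag{22}
$$

By (19), $|Y_0-Y_\pm|\le C\varepsilon e^{|\operatorname{Im}t|}$ there. Apply Cauchy's formula on circles of radius $\varrho=\min\{j,p-1\}$, and use that the mean of $e^{\varrho|\sin\alpha|}$ is $O(e^\varrho/\sqrt\varrho)$. This gives $(Y_0-Y_\pm)^{(j)}=O(\varepsilon)$ for real $\ell\le\pm t\le20\ell$, uniformly in $j\le p$.

Let $\chi$ be the cutoff (5) for $[-\ell,\ell]$. Set $Y=\chi Y_0+(1-\chi)Y_\pm$ for $0\le\pm t<L_\pm$, and $Y=0$ elsewhere. By Leibniz' rule, (20) holds for $Y$ too. Moreover, (19) and (22) give

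$$
Y/A-\cos\theta=O(\varepsilon+|t|^{-1}),\qquad 2\le|t|\le20\ell.\tag{23}
$$

Cauchy's estimate for the two holomorphic pieces gives the same bound for the derivative of the left side.

*Step 3. The higher harmonics.* Write

$$
Q(\theta)=\operatorname{sgn}\cos\theta-\frac4\pi\cos\theta=\sum_{n\ge3}q_n\cos n\theta,\qquad |q_n|\le2/n.
$$

Let $Z_\pm$ solve $Z_\pm^{(p)}=\sigma Q(\theta_\pm)$ with zero initial data at $\pm L_\pm$. Termwise integration and (21) give

$$
|Z_\pm^{(p-k)}|\le\sum_{n\ge3}\frac2n\Big(\frac{r_\pm L_\pm}{n\omega_\pm}\Big)^k\le C(r_\pm/3)^k,\qquad 1\le k\le p.
$$

Put $Z=(1-\chi)Z_\pm$ for $0\le\pm t\le L_\pm$, and $Z=0$ elsewhere. Define

$$
y_1=\frac4\pi Y+Z,\qquad \Delta=y_1^{(p)}-\sigma\operatorname{sgn}Y.
$$

Then $y_1\in W^{p,2}(\mathbb R)$, and $|\Delta|+|Z^{(p)}|\le C$. The residual $\Delta$ vanishes for $|t|\ge10\ell$.

We next remove the high frequencies of $\Delta$. Fix $0<\delta<1/4$ and an even smooth function $\Pi$, $0\le\Pi\le1$, which equals one for $|\xi|\le1+\delta$ and zero for $|\xi|\ge1+2\delta$. Constants may now depend on $\delta$. Define $z$ by

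$$
\hat z=(1-\Pi)(i\xi)^{-p}\hat\Delta.
$$

Then $\|z\|_\infty\le p^C(1+\delta)^{-p}$. The second derivatives of the symbols $(1-\Pi)\xi^{-k}$, $0\le k\le p$, are bounded in $L^1$. Their kernels are therefore uniformly $O(t^{-2})$ away from zero. Hence $\|z^{(j)}\|_{L^2(|t|\ge11\ell)}=O(\ell^{-1/2})$, uniformly in $j\le p$.

With the cutoff $\chi_1$ from (5) for $[-11\ell,11\ell]$, put

$$
y=y_1-\chi_1z.
$$

This function is admissible for (P) on $[-L_-,L_+]$, and

$$
y^{(p)}-\sigma\operatorname{sgn}Y=\Pi(D)\Delta+o(1)\qquad\text{in }L^2.\tag{24}
$$

*Step 4. The sign.* We show that the subset of $[-L_-,L_+]$ where $\operatorname{sg}y\ne\operatorname{sgn}Y$ has measure $o(1)$.

For $\pm t\ge20\ell$, a mismatch requires $|\cos\theta_\pm|\le C3^{-p}$. This occurs on a set of measure $O(p^23^{-p})$.

For $|t|\le20\ell$, a mismatch requires $|Y|$ to be exponentially small in $p$. Let $t_0$ be a large constant. On $t_0\le|t|\le20\ell$ we have $A\ge p^{-C}$ and $\theta'=1+O(\varepsilon)$. By (23), $|(Y/A)'|\ge1/2$ on the $O(\ell)$ intervals where $|\cos\theta|\le1/2$, and $|Y/A|\ge1/4$ elsewhere. So the mismatch has exponentially small measure there. On $|t|\le t_0$ we have $|Y|\ge|\varphi(\theta)|$, and the zeros of $\varphi$ are isolated.

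Thus $\operatorname{sgn}Y$ may be replaced by $\operatorname{sg}y$ in (24), on $[-L_-,L_+]$.

*Step 5. The cost.* The kernel $k$ of $\Pi(D)$ is a Schwartz function, so $k*\Delta$ is negligible in $L^2(|t|\ge11\ell)$. On $|t|\le20\ell$ we have

$$
\Delta=Z^{(p)}-\sigma Q(\theta)-\sigma d_p+O(\varepsilon),\qquad d_p:=\operatorname{sgn}Y-\operatorname{sgn}\cos\theta.
$$

We convolve these terms with $k$ at points $|t|\le11\ell$. Values at distances greater than $\ell$ contribute negligibly.

First, $|k*Z^{(p)}|\le\|k^{(p)}\|_2\|Z\|_2\le Cp\,2^{-p}$.

Second, $k*Q(\theta)=O(\varepsilon)$. Indeed, $\theta(t+r)=\theta(t)+r+O(\varepsilon|r|)$ for $|r|\le\ell$, the function $Q$ is periodic and piecewise Lipschitz, and $Q(\theta(t)+\cdot)$ has spectrum in $|\xi|\ge3$.

Third, by (23), the integral of $|d_p|$ over $[t,t+1]$ is $O(\varepsilon+(1+|t|)^{-1})$. The same bound follows for $|k*d_p(t)|$. Also, $d_p$ tends a.e. to $d=\operatorname{sgn}\varphi-\operatorname{sgn}\cos$.

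Since $\varepsilon^2\ell\to0$, the control $u$ belonging to $y$ satisfies

$$
\limsup_{p\to\infty}\|u\|_2\le\|\Pi(D)d\|_2<\infty.
$$

In particular, $\hat d$ is square integrable near $[-1,1]$. On $]-1,1[$ it equals $\hat f$, by Lemma 2. Hence $\|\Pi(D)d\|_2^2<K$ for small $\delta$. For large $p$ we conclude that

$$
c(p,\sigma)\le\frac K{L_-+L_+}=\big(1+o(1)\big)\frac{\beta(2\pi-\beta)K}{\pi p^2}.
$$

Letting $K$ tend to $\Lambda$ completes the proof. ∎

## 5. Nonlinear state equations

Consider the state $X=(y,\dots,y^{(p-1)},z)$, $z\in\mathbb R^n$, with the cost $I$ of Problem (P) and

$$
y^{(p)}=u+\begin{cases}F_+(X),&y\ge0,\\F_-(X),&y<0,\end{cases}\qquad z'=h(X).
$$

Let $F_\pm$ and $h$ be locally Lipschitz. We assume that the jump is symmetric where $y=\dots=y^{(p-1)}=0$:

$$
F_\pm(0,z)=\pm\sigma k(z),\qquad k>0.
$$

Let $X^0=(0,z^0)$ be a singular state subarc on $[0,T]$. Its cost is $I^0=\frac12\int_0^Tk(z^0)^2dt$.

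**THEOREM 4** *Under these assumptions, the infimum of $I$ over all trajectories with $\|X-X^0\|_\infty\le\eta$ tends to $c(p,\sigma)I^0$ as $\eta\to0$.*

*Proof.* Along such trajectories,

$$
u=y^{(p)}-\sigma k(z^0(t))\operatorname{sg}y+O(\eta).
$$

Conversely, by Gronwall's lemma, every $y\in W^{p,2}$ with sufficiently small $C^{p-1}$ norm generates such a trajectory. Approximate $k(z^0)$ uniformly by positive step functions. By the triangle inequality in $L^2$ and by scaling, it suffices to treat $u=y^{(p)}-\sigma\operatorname{sg}y$ on a single interval $[0,T]$.

The upper bound follows by joining scaled copies, as in Section 2. For the lower bound take a smooth $\zeta$ with $0<\zeta\le1$ on $]0,T[$, which vanishes to order $p$ at both ends. Then $\zeta y$ is admissible for (P), with control $\zeta u-\sigma(1-\zeta)\operatorname{sg}y+O(\eta)$. Hence

$$
\sqrt{c(p,\sigma)T}\le\|u\|_2+\|1-\zeta\|_2+O(\eta).
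$$

Let first $\eta\to0$ and then $\|1-\zeta\|_2\to0$. ∎

## 6. Conclusions

For a symmetric jump, a quadratic cost and an unconstrained control, the least cost of following a singular state subarc arbitrarily closely is a fixed fraction of the cost of the subarc. This fraction depends only on the order and on the sign of the jump. It is smaller than one from order three on. Unless $p$ is even and $\sigma=(-1)^{p/2}$, it is positive and obeys the law (1).

The constant in (1) has two sources. The rates of the outgoing and the returning spiral fix the duration of an excursion, and Nikolskii's inequality fixes the cost of turning from one spiral to the other. We have not computed $c(p,\sigma)$ for individual orders $p\ge3$ with $\beta\ne0$, nor decided whether the infimum is attained in these cases.
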